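# The Viscosity Algorithm beyond the Contraction Threshold: Operators of Class $(S_+)$, with Application to Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamnarnpan and Kumam proved strong convergence of a viscosity algorithm over the common solution set $\theta$ of mixed equilibrium problems, a variational inclusion, and countably many fixed-point problems. Their condition $\gamma<\overline\gamma/\alpha$ makes $G=A-\gamma f$ strongly monotone. We study the same algorithm when $G$ is only Lipschitz, coercive, and of class $(S_+)$. Its orbits are then relatively compact, and they converge strongly if $G$ is strictly monotone on $\theta$ alone. The class $(S_+)$ is also necessary for this to hold for all bounded constraints and all admissible steps. If moreover the space is separable and $G$ is the gradient of a possibly nonconvex function satisfying a pointwise Gårding inequality, then, for almost every linear perturbation of the objective, every orbit converges strongly to a stationary point. Examples in the last part show the limits of these results.

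## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ denotes the fixed point set of $T$. Given $F_1,\dots,F_N:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *system of mixed equilibrium problems* asks for $x\in C$ with
$$F_k(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C,\ k=1,\dots,N.$$
We write $\mathrm{MEP}(F_k)$ for the solutions of the $k$th problem, and $I(B,M)$ for those of the *variational inclusion* $0\in Bx+Mx$. For nonexpansive mappings $T_i:H\to H$, put
$$\theta=\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{k=1}^N\mathrm{MEP}(F_k)\cap I(B,M).$$

Let $A$ be a bounded linear operator, $f:C\to H$ a Lipschitz mapping, $\gamma>0$, and $G=A-\gamma f$. We seek a point of
$$\Sigma=\{q\in\theta:\langle Gq,p-q\rangle\ge0,\ \forall p\in\theta\}.$$
If $A$ is self-adjoint and $h'=\gamma f$, then $\Sigma$ is the set of stationary points of the problem
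$$\min_{x\in\theta}\ \tfrac12\langle Ax,x\rangle-h(x).\tag{1.1}$$

In 2000, Moudafi [1] used a contraction to select a fixed point of a nonexpansive mapping. In 2001, Yamada [2] used a strongly monotone operator for this purpose. In 2006, Marino and Xu [3] treated $G=A-\gamma f$ under the assumption
$$\langle Ax,x\rangle\ge\overline\gamma\|x\|^2,\qquad f\text{ is an }\alpha\text{-contraction},\qquad 0<\gamma<\overline\gamma/\alpha.\tag{1.2}$$

For weights $\omega_i\in(0,1)$, the $W$-mappings [4] are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\omega_iT_iU_{n,i+1}+(1-\omega_i)I,\qquad W_n=U_{n,1}.$$
In 2012, Chamnarnpan and Kumam [5] combined them with the equilibrium resolvents $K^{F_k}_r$ and with $J_{M,\lambda}=(I+\lambda M)^{-1}$. Starting from $x_1\in C$, their algorithm is
$$\begin{aligned}S_n&=W_nJ_{M,\lambda}(I-\lambda B)K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}},\\ x_{n+1}&=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)S_nx_n\big].\end{aligned}\tag{1.3}$$
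Their Theorem 3.1 gives strong convergence to the unique point of $\Sigma$ under (1.2), for parameter sequences of bounded variation.

Later work on such schemes removed the variation conditions and enlarged the class of constraint operators; see Aoyama and Kohsaka [6], Cegielski, Reich and Zalas [7], and recently Sulaver [8]. These results still require a contraction or a strongly monotone $G$, including at points outside $\theta$.

Less is known without that requirement. Ogura and Yamada [9] treated non-strictly convex objectives in finite dimension. Iiduka [10] allowed nonmonotone operators under hypotheses on the generated sequence itself. Bianchi and Jakubowicz [11] and Mathkar and Borkar [12] obtained limiting dynamics for related finite-dimensional schemes, with consensus constraints or with additional regularity of the constraint mapping.

In this paper, we keep the algorithm (1.3) and replace (1.2) by coercivity and the condition $(S_+)$ of degree theory [13]. The latter holds for every compact perturbation of a strongly monotone mapping, and it is automatic in finite dimension. No error bound, compactness, or smoothness is required of the constraints.

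- Theorem 3.1 shows that the orbits are relatively compact and follow the projected flow of $-G$ on $\theta$. Strict monotonicity on $\theta$ then suffices for strong convergence.
- Theorem 3.2 gives strong convergence for nonconvex objectives after almost every linear perturbation, in separable spaces and under a pointwise Gårding inequality.
- Theorem 3.3 shows that, for each Lipschitz $G$ on $H$, the condition $(S_+)$ is necessary for convergence under all bounded constraints and admissible steps.
- Theorem 3.5 dispenses with $(S_+)$ by restarting (1.3), provided a constant of strong monotonicity on $\theta$ is known. Example 5.3 shows that no deterministic method works if both are missing.

The new point is the hypothesis on $G$. Our weaker conditions on the parameters are of the kind already found in [6–8].

Several tools are borrowed. Measuring the loss of norm under weak limits is in the spirit of Ball's energy method [14]. The comparison with a flow and the condition on critical values come from stochastic approximation [15]. The use of the Moreau envelope as a Lyapunov function follows Davis and Drusvyatskiy [16]. Generic linear perturbations and finite-dimensional reduction go back to [17, 18]. The construction in Theorem 3.3 adapts the spirals of [19, 20], and Example 5.3 uses the resisting oracle of [21].

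## 2. Preliminaries

The following *standing assumptions* are in force. The function $\varphi$ is convex and lower semicontinuous, $N\ge1$, and every $F_k$ satisfies:

- (A1) $F_k(x,x)=0$;
- (A2) $F_k(x,y)+F_k(y,x)\le0$;
- (A3) $F_k(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F_k(x,\cdot)$ is convex and lower semicontinuous.

Further, $B:H\to H$ is $\beta$-inverse-strongly monotone, $0<\lambda<2\beta$, $M$ is maximal monotone, and $\theta\neq\emptyset$. The set $\theta\subset C$ is closed and convex. We fix a Lipschitz constant $L>0$ of $G$.

We shall use three conditions on $G$.

- **(G1)** (Class $(S_+)$.) If $v_k\in C$, $v_k\rightharpoonup z$ and $\limsup_k\langle Gv_k,v_k-z\rangle\le0$, then $v_k\to z$.
- **(G2)** (Coercivity.) There are $\kappa,\kappa'>0$ with $\langle Gx,x\rangle\ge\kappa\|x\|^2-\kappa'$ on $C$. This is automatic if $C$ is bounded.
- **(G3)** (Pointwise Gårding inequality.) For each $z\in\theta$ there are $\mu>0$ and a compact linear operator $Q$ from $H$ into a Hilbert space such that, for all $x\in\theta$ near $z$,
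$$\langle Gx-Gz,x-z\rangle\ge\mu\|x-z\|^2-\|Q(x-z)\|^2.$$

We call $g:\theta\to\mathbb R$ a *potential of $G$ on $\theta$* if
$$g(y)-g(x)=\int_0^1\langle G(x+s(y-x)),y-x\rangle\,ds,\quad\forall x,y\in\theta.$$
The objective in (1.1) is an example.

**Lemma 2.1** (see [22]). *For $r>0$ and $x\in H$, exactly one $u=K^{F_k}_rx\in C$ satisfies*
$$F_k(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $K^{F_k}_r$ is firmly nonexpansive, and its fixed point set is $\mathrm{MEP}(F_k)$.*

Here [22] is applied to the bifunction $F_k(x,y)+\varphi(y)-\varphi(x)$.

**Lemma 2.2** (see [23]). *If $T$ is nonexpansive, $y_j\rightharpoonup z$ and $y_j-Ty_j\to0$, then $Tz=z$. If $T$ is $a$-averaged, $0<a<1$, and $Tp=p$, then*
$$\|Tx-p\|^2\le\|x-p\|^2-\tfrac{1-a}a\|x-Tx\|^2,$$
*and in finite dimension the iterates $T^nx$ converge to a fixed point. The mapping $J_{M,\lambda}(I-\lambda B)$ is averaged, with fixed point set $I(B,M)$.*

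**Lemma 2.3** (see [24]). *Let $N_\theta$ be the normal cone of $\theta$. For $p\in\theta$, the problem $-\dot z\in Gz+N_\theta(z)$, $z(0)=p$, has a unique locally Lipschitz solution $z(t)=\Phi_tp$ on $[0,\infty)$. It satisfies $\|\dot z(t)\|\le e^{Lt}\|Gp\|$ almost everywhere.*

**Lemma 2.4** (area formula, see [25]). *If $\Xi:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then, for almost every $v$, the set $\Xi^{-1}(v)$ meets each bounded set in finitely many points.*

The next lemma is of a known type; compare [7] and [8, Theorem 3.1].

**Lemma 2.5.** *Suppose that $r:=\inf_{k,n}r_{k,n}>0$.*

(a) *There is $c>0$ such that $\|S_nx-p\|^2\le\|x-p\|^2-c\|x-S_nx\|^2$ for all $n$, $x\in H$ and $p\in\theta$.*

(b) *If $n_j\to\infty$, $y_j\rightharpoonup z$ and $y_j-S_{n_j}y_j\to0$, then $z\in\theta$.*

(c) $F(W_n)=\bigcap_{i\le n}F(T_i)$.

*Proof.* Count $J_{M,\lambda}(I-\lambda B)$ as one factor. The $N+2$ factors of $S_n$ fix $p$ and are averaged with constants independent of $n$. By Lemma 2.2, $\|x-p\|^2-\|S_nx-p\|^2$ dominates a fixed multiple of the sum of their squared displacements. This gives (a).

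In (b), all these displacements therefore tend to zero, and all intermediate points converge weakly to $z$. Thus $z\in I(B,M)$. If $v=K_s^{F_k}u$ with $s\ge r$, then $v=K_r^{F_k}(v+\frac rs(u-v))$, so $\|v-K^{F_k}_rv\|\le\|u-v\|$. Hence $z\in\mathrm{MEP}(F_k)$.

For $w\in H$, put $\Delta_i=\|w-p\|^2-\|U_{n,i}w-p\|^2\ge0$. Expanding the square gives
$$\Delta_i\ge\omega_i\Delta_{i+1}+\omega_i(1-\omega_i)\|T_iU_{n,i+1}w-w\|^2.\tag{2.1}$$
Take $n=n_j$, and let $w=w_j$ be the point to which $W_{n_j}$ is applied. Since $\Delta_1\to0$, induction gives $T_iU_{n_j,i+1}w_j-w_j\to0$ for each $i$. Then $U_{n_j,i}w_j-w_j\to0$ for each $i$, so $T_iw_j-w_j\to0$ and $T_iz=z$. This proves (b). The case $\Delta_1=0$ of (2.1) proves (c). □

## 3. Strong Convergence Theorems

In this section the parameters satisfy

- **(C1)** $\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$;
- **(C2)** $\inf_{k,n}r_{k,n}>0$.

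We put $t_n=\sum_{i<n}\epsilon_i$.

**Theorem 3.1.** *Assume (G1), (G2), (C1) and (C2), and let $\{x_n\}$ be generated by (1.3).*

(i) *The sequence is relatively compact in norm, and its set $\Omega$ of cluster points is a connected subset of $\theta$. For every $T>0$,*
$$\lim_{m\to\infty}\ \max_{n\ge m,\ t_n-t_m\le T}\|x_n-\Phi_{t_n-t_m}(P_\theta x_m)\|=0.\tag{3.1}$$

(ii) *If $q\in\theta$ satisfies $\langle Gp,p-q\rangle>0$ for all $p\in\theta\setminus\{q\}$, then $\Sigma=\{q\}$ and $x_n\to q$. Such a point exists whenever $G$ is strictly monotone on $\theta$.*

(iii) *Suppose that $G$ has a potential $g$ on $\theta$. If $g(\Sigma)$ has empty interior, then $\Omega\subset\Sigma$. If $\Sigma$ is at most countable, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof.* Write $\sigma_n=\|x_n-S_nx_n\|$. The proof has six steps.

**Step 1. The basic inequality and boundedness.** Let $p\in\theta$, $\ell_n=1+\|x_n\|+\|p\|$ and $w_n=Gx_n+A(S_nx_n-x_n)$. Then $x_{n+1}=P_C(S_nx_n-\epsilon_nw_n)$. Since $G$ has linear growth and $\|S_nx_n-p\|\le\|x_n-p\|$, there is $\Gamma_0$, independent of $n$ and $p$, with
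$$\|w_n\|\le\Gamma_0\ell_n,\qquad\langle w_n,S_nx_n-p\rangle\ge\langle Gx_n,x_n-p\rangle-\Gamma_0\ell_n\sigma_n.$$
Expand $\|S_nx_n-\epsilon_nw_n-p\|^2$, and apply Lemma 2.5(a) and Young's inequality. With $\Gamma_1=(1+2/c)\Gamma_0^2$, we get
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac c2\sigma_n^2-2\epsilon_n\langle Gx_n,x_n-p\rangle+\Gamma_1\epsilon_n^2\ell_n^2.\tag{3.2}$$

For fixed $p$, (G2) and linear growth give $\langle Gx,x-p\rangle\ge\frac\kappa2\|x-p\|^2-\kappa''$ on $C$ for some $\kappa''$. Hence, for some $\Gamma_2$ and all large $n$,
$$\|x_{n+1}-p\|^2\le(1-\kappa\epsilon_n/2)\|x_n-p\|^2+\Gamma_2\epsilon_n.$$
So $\{x_n\}$ is bounded. Choose $R\ge\sup_n\|x_n\|$ such that $\theta_R=\{p\in\theta:\|p\|\le R\}$ is nonempty. Summing (3.2), we find $\Gamma>\sup_n\|Gx_n\|$ such that
$$\|x_n-p\|^2+\frac c2\sum_{i=m}^{n-1}\sigma_i^2\le\|x_m-p\|^2+\Gamma(t_n-t_m),\quad m\le n,\ p\in\theta_R.\tag{3.3}$$

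**Step 2. The largest loss of compactness is attained.** Call $(z,D)$ a *limit pair* if $x_{n_j}\rightharpoonup z$ and $\|x_{n_j}-z\|^2\to D$ for some $n_j\to\infty$. In that case
$$\|x_{n_j}-p\|^2\to D+\|z-p\|^2,\quad\forall p\in H.\tag{3.4}$$
Let $D^*$ be the supremum of $D$ over all limit pairs. Choose limit pairs $(z_k,D_k)$ such that $D_k\to D^*$, $z_k\rightharpoonup z$ and $\|z_k\|$ converges.

The weak topology is metrizable on bounded subsets of the separable space $\overline{\mathrm{span}}\{x_n\}$. We can therefore choose $n_k\to\infty$ with $x_{n_k}\rightharpoonup z$ and $\|x_{n_k}\|^2-D_k-\|z_k\|^2\to0$. Then
$$\lim_k\|x_{n_k}-z\|^2=D^*+\lim_k\|z_k\|^2-\|z\|^2\ge D^*.$$
Thus $D^*$ is attained.

**Step 3. We show that $D^*=0$ and $\Omega\subset\theta$.** Let $(z,D^*)$ be any limit pair with maximal $D$, obtained along $n_j$, and fix $\tau>0$. We pass to subsequences freely.

Suppose that $m_j\le n_j$, $t_{n_j}-t_{m_j}\le2\tau$, $\sigma_{m_j}\to0$, and that $x_{m_j}$ has the limit pair $(y,D)$. Lemma 2.5(b) gives $y\in\theta_R$. By (3.3) and (3.4) with $p=y$, we have $D^*+\|z-y\|^2\le D+2\Gamma\tau$. Since $D\le D^*$,
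$$y\in\theta_R\quad\text{and}\quad\|z-y\|\le\sqrt{2\Gamma\tau}.\tag{3.5}$$

The number of indices $m$ with $\tau\le t_{n_j}-t_m\le2\tau$ tends to infinity, while the sum of $\sigma_m^2$ over them is bounded by (3.3). Choose $m_j$ among them with $\sigma_{m_j}\to0$, and let $(y,D)$ be a limit pair of $x_{m_j}$. Then (3.5) holds. Since $\tau$ is arbitrary, it follows that $z\in\theta_R$.

Now sum (3.2) with $p=y$ over $m_j\le i<n_j$. The sum of $\epsilon_i^2$ over this range tends to zero, so
$$\limsup_j\sum_{i=m_j}^{n_j-1}\epsilon_i\Big(\frac{c\,\sigma_i^2}{2\epsilon_i}+2\langle Gx_i,x_i-y\rangle\Big)\le D-D^*-\|z-y\|^2\le0.$$
Let $i_j$ minimize the expression in parentheses. The weights sum to at least $\tau$, so the upper limit of these minima is at most $0$. Consequently $\sigma_{i_j}\to0$ and $\limsup_j\langle Gx_{i_j},x_{i_j}-y\rangle\le0$.

Apply (3.5) to both $m_j$ and $i_j$, and apply (3.3) with $p=z$ between $i_j$ and $n_j$. Along a subsequence, $x_{i_j}$ converges weakly to a point within $\sqrt{2\Gamma\tau}$ of $z$, and
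$$\limsup_j\langle Gx_{i_j},x_{i_j}-z\rangle\le\Gamma\sqrt{2\Gamma\tau},\qquad\liminf_j\|x_{i_j}-z\|^2\ge D^*-2\Gamma\tau.$$
Do this for $\tau=1/k$, and select one sufficiently late term $v_k$ for each $k$. By metrizability, we can arrange that
$$v_k\rightharpoonup z,\qquad\limsup_k\langle Gv_k,v_k-z\rangle\le0,\qquad\liminf_k\|v_k-z\|^2\ge D^*.$$
Condition (G1) forces $D^*=0$.

Every limit pair is therefore maximal. So every weakly convergent subsequence converges strongly to a point of $\theta$. Hence $\{x_n\}$ is relatively compact and $d(x_n,\theta)\to0$. Moreover,
$$\|x_{n+1}-x_n\|\le\sigma_n+\epsilon_n\|w_n\|\le2d(x_n,\theta)+\epsilon_n\|w_n\|\to0.\tag{3.6}$$
A relatively compact sequence with vanishing increments has a connected cluster set.

**Step 4. We prove (3.1).** Put $z(t)=\Phi_{t-t_m}(P_\theta x_m)$ and $z_n=z(t_n)$. By Lemma 2.3, $z$ and $\dot z$ are bounded on $[t_m,t_m+T]$, uniformly in $m$. Below, $o(1)$ is uniform on this interval as $m\to\infty$.

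We have $\langle\dot z+Gz,z-P_\theta x_{n+1}\rangle\le0$. Using $d(x_{n+1},\theta)\to0$ and (3.6), we obtain, for almost every $t\in[t_n,t_{n+1}]$,
$$\tfrac12\tfrac d{dt}\|x_{n+1}-z(t)\|^2\le\langle Gz_n,x_n-z_n\rangle+o(1).$$
Integrate this and add (3.2) with $p=z_n$. The result is
$$\|x_{n+1}-z_{n+1}\|^2\le(1+2L\epsilon_n)\|x_n-z_n\|^2+\epsilon_n\,o(1).$$
Thus $\|x_n-z_n\|^2\le e^{2LT}\big(d(x_m,\theta)^2+o(1)\big)$, which completes (i).

**Step 5. A Lyapunov principle.** Let $\psi,\chi:C\to\mathbb R$ be continuous, with $\chi\ge0$ on $\theta$. Put $Z=\{p\in\theta:\chi(p)=0\}$. Suppose that $\psi(Z)$ has empty interior and that
$$\psi(x_{n+1})\le\psi(x_n)-\epsilon_n\chi(x_n)+O(\epsilon_n^2).\tag{3.7}$$
We claim that $\Omega\subset Z$.

If $\liminf\psi(x_n)<a<\limsup\psi(x_n)$, then $\psi(x_n)\le a<\psi(x_{n+1})$ for infinitely many $n$. At these indices, (3.7) gives $\chi(x_n)\le O(\epsilon_n)$. By Step 3, these terms have a cluster point $z\in Z$ with $\psi(z)=a$. Since $\psi(Z)$ contains no interval, $\psi(x_n)$ converges.

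Suppose that $x_{m_j}\to z$ and $\chi(z)>0$. Choose $\eta,\delta>0$ with $\chi\ge\eta$ within distance $\delta$ of $z$. Put $\tau=\delta^2/(2\Gamma)$, and let $n_j$ be the first index with $t_{n_j}\ge t_{m_j}+\tau$. For large $j$, (3.3) gives $\|x_i-z\|\le\delta$ for $m_j\le i<n_j$. Hence $\psi(x_{n_j})\le\psi(x_{m_j})-\eta\tau+o(1)$, a contradiction. This proves the claim.

**Step 6. We prove (ii) and (iii).** In (ii), no $p\ne q$ belongs to $\Sigma$. Applying the hypothesis at $q+s(p-q)$ and letting $s\downarrow0$ shows that $q\in\Sigma$. By (3.2), Step 5 applies to $\psi(x)=\frac12\|x-q\|^2$ and $\chi(x)=\langle Gx,x-q\rangle$. Thus $\Omega=\{q\}$.

A continuous, monotone and coercive variational inequality on a nonempty closed convex set has a solution [26]. If $G$ is strictly monotone on $\theta$, such a solution $q$ satisfies $\langle Gp,p-q\rangle>\langle Gq,p-q\rangle\ge0$ for $p\in\theta\setminus\{q\}$.

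For (iii), let $\rho=L+1$ and
$$\psi(x)=\min_{p\in\theta}\Big\{g(p)+\frac\rho2\|x-p\|^2\Big\}.$$
The function in braces is continuous and $1$-strongly convex. Its minimizer $\hat x$ is characterized by
$$\langle G\hat x+\rho(\hat x-x),p-\hat x\rangle\ge0,\quad\forall p\in\theta,\tag{3.8}$$
and $x\mapsto\hat x$ is $\rho$-Lipschitz. Put $\chi(x)=\rho\langle Gx,x-\hat x\rangle$. For $x\in\theta$, (3.8) with $p=x$ gives $\chi(x)\ge\rho\|x-\hat x\|^2$. Therefore $Z=\{x\in\theta:\hat x=x\}=\Sigma$, and $\psi=g$ on $Z$.

We have $\psi(x_{n+1})\le g(\hat x_n)+\frac\rho2\|x_{n+1}-\hat x_n\|^2$. Since $\{\hat x_n\}$ is bounded, (3.2) with $p=\hat x_n$ yields (3.7). Step 5 now gives $\Omega\subset\Sigma$ when $g(\Sigma)$ has empty interior. This applies if $\Sigma$ is at most countable, and the connected set $\Omega$ is then a single point. □

The set $\Sigma$ is not known in advance. The next theorem removes the hypothesis on it for almost all linear terms.

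**Theorem 3.2.** *Let $H$ be separable. Suppose that $G$ satisfies (G1)–(G3) and has a potential $g$ on $\theta$. Let $\nu$ be a nondegenerate Gaussian measure on $H$. There is a $\nu$-null set $\mathcal N$, depending only on $G$, $\theta$ and $\nu$, with the following property.*

*For every $b\notin\mathcal N$, every $x_1\in C$, and all parameters satisfying (C1) and (C2), the sequence (1.3) with $\gamma f+b$ in place of $\gamma f$ converges strongly to a stationary point of $g-\langle b,\cdot\rangle$ on $\theta$.*

*Proof.* The mapping $G-b$ satisfies (G1) and (G2). Let $\Sigma_b$ be its solution set. By Theorem 3.1(iii), it suffices to show that $\Sigma_b$ is at most countable for $\nu$-almost every $b$.

**Step 1. A countable decomposition.** Take an orthonormal eigenbasis of the covariance of $\nu$. The coordinates in this basis are independent and have densities. Let $P_l$ project onto the first $l$ basis vectors, with $P_l=I$ if $l\ge\dim H$. Let $E_l$ be the set of $z\in\theta$ such that
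$$\langle Gx-Gz,x-z\rangle\ge\tfrac1l\|x-z\|^2-l\|P_l(x-z)\|^2$$
whenever $x\in\theta$ and $\|x-z\|<1/l$. These sets are closed. Since $\|Q(I-P_l)\|\to0$ for compact $Q$, (G3) gives $\theta=\bigcup_lE_l$.

Thus $\theta$ is covered by countably many sets $E$, each the intersection of some $E_l$ with a closed ball of radius $1/(3l)$. Fix one of them. It is enough to prove that $\mathcal N_E=\{b:E\cap\Sigma_b\text{ is infinite}\}$ is null.

If $z\in E\cap\Sigma_b$ and $z'\in E\cap\Sigma_{b'}$, the two variational inequalities give $\langle Gz-Gz',z-z'\rangle\le\langle b-b',z-z'\rangle$. Hence
$$\|z-z'\|\le l\,\|(b+lP_lz)-(b'+lP_lz')\|.\tag{3.9}$$

**Step 2. Measurability.** Let $b_j\to b$ and $z_j\in E\cap\Sigma_{b_j}$. A subsequence of $P_lz_j$ converges. By (3.9), the corresponding $z_j$ converge, and their limit lies in $E\cap\Sigma_b$. Therefore the set of $b$ for which $E\cap\Sigma_b$ contains $k$ points at mutual distances at least $1/i$ is closed. Taking the union over $i$ and then the intersection over $k$ shows that $\mathcal N_E$ is Borel.

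**Step 3. The sections are null.** Fix $w\in\ker P_l$, and consider the pairs $(v,z)$ with $v\in P_lH$ and $z\in E\cap\Sigma_{v+w}$. By (3.9), the map
$$(v,z)\mapsto s=v+lP_lz\in P_lH$$
is injective and has a Lipschitz inverse. In particular, $v=\Xi(s)$ for a Lipschitz mapping $\Xi$, which we extend to a Lipschitz self-mapping of $P_lH$. Since $E$ is bounded, Lemma 2.4 shows that $E\cap\Sigma_{v+w}$ is finite for Lebesgue-almost every $v$. Fubini's theorem gives $\nu(\mathcal N_E)=0$. □

We next show that (G1) is the exact condition, for each individual operator.

**Theorem 3.3.** *Let $f:H\to H$ be Lipschitz and $G=A-\gamma f$. The following are equivalent.*

(a) *$G$ satisfies (G1) on $H$.*

(b) *For every bounded $C$ and all constraints satisfying the standing assumptions such that $G$ is strictly monotone on $\theta$, every sequence (1.3) with (C1) and (C2) converges strongly.*

(c) *The statement in (b) holds whenever $\theta$ is a single point.*

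*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. Then there is a sequence with $v_k\rightharpoonup z$, $\|v_k-z\|\to a>0$ and $\limsup\langle Gv_k,v_k-z\rangle\le0$. A translation, which replaces $\gamma f(x)$ by $\gamma f(x+z)-Az$, reduces to $z=0$. Projecting $v_k$ off a finite-dimensional subspace and normalizing, we obtain the following fact:

$(*)$ For every finite set and every $\eta>0$, some unit vector $u$ orthogonal to that set satisfies $\langle G(au),u\rangle<\eta$.

**Step 1. The constraints.** We shall choose orthonormal vectors $u_j$, angles $\delta_j\in(0,\pi/2)$, and indices $1=n_0<n_1<\cdots$. Let $C$ be the closed ball of radius $3a$ about $0$ in $\overline{\mathrm{span}}\{u_j\}$. Take $F_k$, $\varphi$, $B$ and $M$ to be zero, and let $\omega_i=1/2$.

Define $R_j$ to act as the identity on the component orthogonal to $u_j,u_{j+1}$. In the plane of these two vectors, it first projects onto the quadrant $\mathbb R_+u_j+\mathbb R_+u_{j+1}$. It then keeps the radius and replaces the polar angle $\phi$, measured from $u_j$, by $\min\{\phi+\delta_j,\pi/2\}$. Differences of angles do not increase, so $R_j$ is nonexpansive, and
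$$F(R_j)=\{x:\langle x,u_j\rangle=0,\ \langle x,u_{j+1}\rangle\ge0\}.$$
Put $T_{n_j}=R_j$ for $j\ge1$, and $T_n=I$ otherwise. Then $\theta=\{0\}$, and (1.3) becomes
$$x_{n+1}=P_C\xi_n,\qquad\xi_n=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_nx_n.$$

Stage $j$ consists of the steps $n_{j-1}\le n<n_j$. During it, $W_n$ is a fixed averaged mapping $W^{(j)}$, which involves only $R_1,\dots,R_{j-1}$ and preserves $H_j=\mathrm{span}\{u_1,\dots,u_j\}$. We shall take $u_{j+1}$ orthogonal to $H_j$ and to all $\xi_n$ with $n<n_j$. Hence $P_C\xi_n=P_{C\cap H_j}\xi_n$ in stage $j$, and later choices do not alter that stage.

We have $W^{(1)}=I$. For $j\ge2$, the fixed points of $W^{(j)}$ in $H_j$ form the ray $\mathbb R_+u_j$, by Lemma 2.5(c). So the iterates of any $x\in H_j$ under $W^{(j)}$ converge to a point $\pi_j(x)u_j$, where $\pi_j$ is $1$-Lipschitz. Letting $t\to\infty$ in $|\pi_j(x)-t|\le\|x-tu_j\|$ gives
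$$\pi_j(x)\ge\langle x,u_j\rangle.\tag{3.10}$$

**Step 2. One stage.** Choose $0<\varepsilon<1/(L+1)$ with $\varepsilon\|Gx\|\le a/2$ for $\|x\|\le3a$. We maintain the conditions
$$s:=\pi_j(x_{n_{j-1}})>a,\qquad\langle G(au_j),u_j\rangle<s-a.\tag{3.11}$$
For $j=1$, use $(*)$ with $\eta=a$ and set $x_1=2au_1$.

Under (3.11), we have $\langle G(su_j),u_j\rangle<(L+1)(s-a)$. A step of size $\varepsilon/j$ from $su_j$ thus has $\xi=su_j-(\varepsilon/j)G(su_j)$ with $\langle\xi,u_j\rangle>a$. The $u_j$-coordinate of $P_{C\cap H_j}\xi$ also exceeds $a$. Indeed, this coordinate is unchanged if $\|P_{H_j}\xi\|\le3a$. Otherwise $s>5a/2$, and the projected point is within $a/2$ of $su_j$.

Temporarily allow zero steps, which simply apply $W^{(j)}$. Make sufficiently many of them, followed by one step of size $\varepsilon/j$. By continuity and (3.10), the resulting point $x$ satisfies $s':=\pi_j(x)>a$. Put $\eta=(s'-a)/4$. Make further zero steps until an index $n_j$ is reached with
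$$\|x_{n_j}-s'u_j\|<\eta.\tag{3.12}$$
Now replace the finitely many zero steps of this stage by positive steps below $\varepsilon/j$, small enough to preserve (3.12).

**Step 3. Passing to the next stage.** By $(*)$, choose $u_{j+1}$ with the required orthogonality and with $\langle G(au_{j+1}),u_{j+1}\rangle<\eta$. The quadrant $\mathbb R_+u_j+\mathbb R_+u_{j+1}$ is fixed pointwise by $R_1,\dots,R_{j-1}$. On it, therefore,
$$W^{(j+1)}=(1-2^{-n_j})I+2^{-n_j}R_j.$$
The orbit of $s'u_j$ under this mapping moves along chords subtending angles at most $\delta_j$. On such a chord, the logarithm of the radius decreases by at most $\tan(\delta_j/2)$ per unit of angle. The total angle is at most $\pi/2$, so for small $\delta_j$,
$$\pi_{j+1}(s'u_j)\ge s'\exp\big(-\tfrac\pi2\tan(\delta_j/2)\big)>s'-\eta.$$
By (3.12), $\pi_{j+1}(x_{n_j})>a+2\eta$. This restores (3.11).

The steps satisfy (C1), because $\sum_j\varepsilon/j=\infty$. By (3.12), $\langle x_{n_j},u_j\rangle>a$ for all $j$. Since $u_j\rightharpoonup0$, the sequence $\{x_n\}$ does not converge strongly, and (c) fails. □

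**Corollary 3.4.** *Under (1.2), (C1) and (C2), the sequence (1.3) converges strongly to the unique point $q=P_\theta(\gamma f+I-A)q$. In particular, Theorem 3.1 contains [5, Theorem 3.1].*

*Proof.* The mapping $G$ is $(\overline\gamma-\gamma\alpha)$-strongly monotone on $C$. This implies (G1) and (G2), and Theorem 3.1(ii) applies. □

By Theorem 3.3, the algorithm must be changed if (G1) is to be dropped. Fix $x_1$ and parameters satisfying (C1) and (C2). Let $\Pi_n(v)$ be the $n$th term of (1.3) with $A$ replaced by $I$ and $\gamma f$ by the constant $v$.

**Theorem 3.5.** *Let $G$ be $L$-Lipschitz on $C$ and $\mu$-strongly monotone on $\theta$, with given constants $0<\mu<L$. Put $t=\mu/L^2$, $k=(1-\mu^2/L^2)^{1/2}$ and*
$$y_{n,0}=\Pi_n(x_1),\qquad y_{n,j+1}=\Pi_n(y_{n,j}-tGy_{n,j}).$$
*Let $J_n$ be the largest $J\in\{0,\dots,n\}$ such that*
$$\|y_{n,j+1}-y_{n,j}\|\le(1+t\|Gy_{n,0}\|)k^j,\quad 0\le j<J.$$
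*Then $y_{n,J_n}$ converges strongly to the unique point $q$ of $\Sigma$.*

*Proof.* Each $\Pi_n$ is nonexpansive, by induction, and $\Pi_n(v)\to P_\theta v$ by Theorem 3.1(ii). Hence $y_{n,j}\to p_j$ for each $j$, where $p_0=P_\theta x_1$ and $p_{j+1}=P_\theta(p_j-tGp_j)$.

The mapping $P_\theta(I-tG)$ is a $k$-contraction of $\theta$. Thus $p_j\to q$ and $\|p_{j+1}-p_j\|\le t\|Gp_0\|k^j$. Each fixed test is therefore passed for large $n$, so $J_n\to\infty$. For every $j$,
$$\limsup_n\|y_{n,J_n}-q\|\le\|p_j-q\|+\frac{(1+t\|Gp_0\|)k^j}{1-k}.$$
Let $j\to\infty$. □

**Remark 3.6.** Theorems 3.1 and 3.2 use only properties (a) and (b) of Lemma 2.5. They hold for every sequence of operators with those properties relative to a nonempty closed convex set $\theta\subset C$.

## 4. Applications

We now apply the results to problem (1.1) without convexity. In this section $H$ is separable, (C1) and (C2) hold, and "almost every" refers to any fixed nondegenerate Gaussian measure. A mapping is *compact* if it sends bounded sets to relatively compact sets.

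**Theorem 4.1.** *Let $A$ be self-adjoint and strongly positive with coefficient $\overline\gamma$. Let $h'=\gamma f$ on $H$, where $f=f_0+f_1$, $f_0$ is $\alpha$-Lipschitz, and $\gamma\alpha<\overline\gamma$. Suppose that $f_1$ is Lipschitz and bounded on $C$, and that one of the following holds:*

(a) *$f_1$ is compact and Fréchet differentiable;*

(b) *$f_1=f_2\circ Q$, where $Q$ is a compact linear operator into a Hilbert space and $f_2$ is Lipschitz.*

*Then, for almost every $b$, every sequence*
$$x_{n+1}=P_C\big[\epsilon_n(\gamma f(x_n)+b)+(I-\epsilon_nA)S_nx_n\big]\tag{4.1}$$
*converges strongly to a stationary point of $\frac12\langle Ax,x\rangle-h(x)-\langle b,x\rangle$ on $\theta$. If $f_0=0$, this holds for each $\gamma>0$.*

*Proof.* The mapping $G_0=A-\gamma f_0$ is strongly monotone with constant $\mu=\overline\gamma-\gamma\alpha$. Since $f_1$ is bounded on $C$, (G2) holds. In both cases $f_1$ is compact. So $v_k\rightharpoonup z$ implies
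$$\mu\|v_k-z\|^2\le\langle G_0v_k-G_0z,v_k-z\rangle=\langle Gv_k,v_k-z\rangle+o(1),$$
which gives (G1).

The derivative of a compact mapping is compact. Hence, in both cases, each $z$ admits a compact linear $Q_z$ with $\|f_1(x)-f_1(z)\|\le\|Q_z(x-z)\|+o(\|x-z\|)$. Young's inequality gives (G3), and Theorem 3.2 applies. □

For example, (b) covers $\frac12\int_D|\nabla u|^2-\gamma\int_D\cos u$ on $H_0^1(D)$, for any bounded domain $D$ and any $\gamma>0$. Here $Q$ is the embedding into $L^2(D)$.

**Corollary 4.2.** *Let $H=\mathbb R^d$, let $C$ be bounded, let $A$ be symmetric, and let $h'=\gamma f$ be Lipschitz. Then the conclusion of Theorem 4.1 holds for Lebesgue-almost every $b$.*

*Proof.* Conditions (G1)–(G3) are automatic, so Theorem 3.2 applies. □

**Corollary 4.3.** *Let $A$ be self-adjoint, possibly indefinite, and let $f=0$.*

(a) *If the essential spectrum of $A$ lies in $(0,\infty)$ and $C$ is bounded, then, for almost every $b$, every sequence (4.1) converges strongly to a stationary point of $\frac12\langle Ax,x\rangle-\langle b,x\rangle$ on $\theta$.*

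(b) *If the essential spectrum meets $(-\infty,0]$, then for every $b$ there are a bounded $C$, constraints with $\theta$ a single point, and admissible steps for which some sequence (4.1) does not converge strongly.*

*Proof.* In (a), $A$ is the sum of a strongly positive operator and an operator of finite rank. Conditions (G1) and (G3) follow as in Theorem 4.1, and Theorem 3.2 applies. In (b), a weakly null Weyl sequence violates (G1) for $x\mapsto Ax-b$, and Theorem 3.3 applies. □

## 5. Examples

In these examples $F_k$, $\varphi$, $B$ and $M$ are zero, and $A=I$. The first shows that mere monotonicity on $\theta$ does not suffice in Theorem 3.1(ii), and that a potential is needed in Theorem 3.1(iii).

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $C$ be the unit disc, $T_n=I$, and $\gamma f(x)=(1+\mathrm i)x$. Then $Gx=-\mathrm ix$ is monotone, and $\Sigma=\{0\}$. If $|x_1|=1$, the $n$th step of (1.3) is a rotation by $\arctan\epsilon_n$. Under (C1), $\Omega$ is the whole unit circle.

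The second shows that the exceptional set in Theorem 3.2 can be nonempty, even for a linear objective.

**Example 5.2.** *Let $C=[-1,1]^2$ and $\gamma f(x)=x-(0,1)$, so that $g(s,t)=t$. For any steps satisfying (C1) and any $x_1\in C$, there are projections $T_n$ with $\theta\ne\emptyset$ for which (1.3) diverges.*

*Proof.* Let $D_j=\{(s,t):t\ge4^{-j}((-1)^js-2)\}$ for $j\ge1$. The sets $C\cap D_j$ decrease to $[-1,1]\times[0,1]$. On $C\cap D_j$, the function $g$ has a unique stationary point, with first coordinate $(-1)^{j+1}$.

Start with $n_1=1$. Suppose that $T_{n_i}=P_{D_i}$ for $i\le j$, and provisionally let all other $T_n$ be the identity. By Theorem 3.1(iii), the orbit converges to that stationary point. Choose $n_{j+1}>n_j$ such that the first coordinate of $x_{n_{j+1}}$ is within $1/2$ of $(-1)^{j+1}$, and set $T_{n_{j+1}}=P_{D_{j+1}}$. This does not change $x_1,\dots,x_{n_{j+1}}$. The orbit for the resulting family oscillates. □

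The last example concerns all algorithms. A *deterministic method* produces query points $y_n$ and approximations $x_n$ as arbitrary functions of the earlier values $Ty_1,\dots,Ty_{n-1}$.

**Example 5.3.** *Let $\dim H=\infty$, let $C$ be the unit ball, and fix a unit vector $u_1$. Take $\gamma=2$ and $f(x)=\frac12(x-\langle x,u_1\rangle u_1+u_1)$, so that $\gamma=\overline\gamma/\alpha$. For every deterministic method there is a linear nonexpansive $T$ such that $G$ is strongly monotone on $\theta=C\cap F(T)$, but $\{x_n\}$ does not converge strongly to the unique point of $\Sigma$.*

*Proof.* Here $G$ is the gradient of $\frac12(\langle x,u_1\rangle-1)^2$. For $\rho\in\{\frac12,1\}^{\mathbb N}$, define $D$ on $\ell^2$ by $(D\xi)_i=\xi_{i+1}-\rho_i\xi_i$. Put $\Theta=I-\frac14D^*D$. Then $0\le\Theta\le I$. The $i$th column of $\Theta$ depends only on $\rho_1,\dots,\rho_i$ and is supported in the first $i+1$ rows. The fixed vectors of $\Theta$ are those multiples of $\zeta=(1,\rho_1,\rho_1\rho_2,\dots)$ that lie in $\ell^2$.

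Run the method. When $y_n$ is presented, choose by a fixed rule a unit vector $u_{n+1}$ orthogonal to $u_1,\dots,u_n,y_1,\dots,y_n$, and return
$$\sum_{i\le n}\ \sum_{k\le n+1}\Theta_{ki}\langle y_n,u_i\rangle u_k.$$
Let $E\xi=\sum_i\xi_iu_i$. Since $y_n\perp u_i$ for $i>n$, these answers are the values of the nonexpansive operator $T=E\Theta E^*$. Moreover, $x_n$ depends only on $\rho_1,\dots,\rho_{n-1}$.

If $\zeta\notin\ell^2$, then $\theta=\Sigma=\{0\}$. Otherwise $\theta$ is the segment with endpoints $\pm E\zeta/\|\zeta\|$, and $\Sigma=\{E\zeta/\|\zeta\|\}$. In both cases $G$ is strongly monotone on $\theta$.

Suppose that the method succeeds for every $\rho$. Any finite initial part of $\rho$ can then be prolonged by finitely many terms $\frac12$ to force a later approximation of norm above $2/3$. It can likewise be prolonged by finitely many terms $1$ to force a later approximation of norm below $1/3$. Alternating these two prolongations gives a sequence $\rho$ for which $\|x_n\|$ diverges, a contradiction. □
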